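\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{bm,xspace}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newcommand{\RB}{\mathcal{R}}
\newcommand{\PF}{\mathcal{P}}
\newcommand{\EPS}{\bm{\varepsilon}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand\algname[1]{\textsf{#1}\xspace}
\newcommand\rapexAlg{\algname{RA*pex}}
\newcommand\enumAlg{\algname{RB-Enum}}

\begin{document}
\title{Exact Search Under Rulebooks of Bounded Width in Smoothed Output-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Search Under Rulebooks of Bounded Width}
\institute{}
\maketitle

\begin{abstract}
A rulebook ranks the objectives of a planning problem by a partial priority order. Exact search under a rulebook can have exponentially many answers, and in the worst case it is intractable even when it has few. We show that randomly perturbing the nonzero edge costs removes the second obstacle, for any number of rules, provided that the rulebook has bounded width. Suppose that the rules are additive, that the rules on one priority chain have arbitrary costs, and that all other nonzero costs are independent with densities at most $\phi$ on $[0,1]$. Our algorithm almost surely finds all $K$ rulebook-optimal cost vectors. With probability at least $1-p$ it takes time $(IK\phi/p)^{O(w)}$, where $I$ is the input length and $w$ is the width. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor and the unperturbed rules must form a chain. This classifies the families of rulebooks that admit smoothed output-polynomial search. For width two with all rules perturbed, we obtain an expected number of operations linear in the expected output size. The main tool is an isolation lemma for entire sets of optimal solutions.
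\end{abstract}

\section{Introduction}
The specification of an autonomous vehicle contains many objectives, from avoiding collisions and obeying individual traffic laws down to comfort and travel time. Most pairs of them have a clear order of importance, and a few do not. A \emph{rulebook}~\cite{censi} records this information as a preorder on the objectives, which are called rules. Its \emph{width} is the largest number of rules none of which outranks another. Lexicographic search has width one, and Pareto search with $N$ objectives has width $N$. A detailed specification can have many rules and still be narrow.

Muhammetkulyyev, Salzman and Wongpiromsarn~\cite{msw} respond to the exponential cost of exact search under rulebooks by relaxing dominance. Their algorithm \rapexAlg returns a set that covers each solution up to a tolerance $\EPS$. The relaxation has a price. If a path violates a rule with positive tolerance, then any path that stays strictly within this tolerance is excused on all lower rules. A planner that needs the whole hierarchy to be respected is therefore led back to the exact problem.

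The exact problem is difficult for two separate reasons. The number $K$ of optimal cost vectors can be exponential~\cite{hansen}, which no algorithm can help. In addition, search is hard when $K$ is small. B\"okler et al.~\cite{boekler} showed that, unless $\mathrm{P}=\mathrm{NP}$, shortest paths with two objectives admit no \emph{output-polynomial} algorithm, that is, none whose time is polynomial in the input length and $K$.

For a fixed number of objectives, smoothed analysis~\cite{spielman} overcomes both difficulties, because randomly perturbed costs give a Pareto front of polynomial expected size~\cite{brv,moitra,roeglinteng}. Under a rulebook the perturbation must preserve zeros. Otherwise no two paths would tie on any rule, and only the highest rules would matter. For this model Brunsch and R\"oglin~\cite{brunsch} prove the bound $O((m\phi)^{d^3+d^2+d})$, for $m$ edges, $d$ perturbed objectives and densities at most $\phi$. However, no bound on the size of the front can be polynomial when the number of rules grows. Already at width two, $K$ can remain exponential after perturbation (Example~\ref{ex:large}). It can also happen that $K=2$ while best-first search expands exponentially many nodes (Example~\ref{ex:rapex}).

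This paper determines when exact search under rulebooks is output-polynomial in the smoothed model. First, we prove an isolation lemma for whole solution sets (Theorem~\ref{thm:stable}). For every rulebook, the optimal set is likely to survive all changes to the perturbed costs of size inverse-polynomial in $\phi$, the input length and its own cardinality. This extends to many winners the single-winner results of Mulmuley, Vazirani and Vazirani~\cite{mvv} and of Beier and V\"ocking~\cite{bv}; see also~\cite{friedlander}. Second, we give an exact algorithm, \enumAlg, that is smoothed output-polynomial with an exponent that depends only on the width (Theorem~\ref{thm:main}). The graph, the number of rules and the pattern of zeros are arbitrary, and one chain of rules may stay unperturbed. For width two with all rules perturbed, a second algorithm has linear dependence on the output in expectation (Theorem~\ref{thm:two}). Finally, under the randomized Exponential Time Hypothesis, neither bounded width nor the chain condition can be dropped, and the exponent must grow linearly with the width (Theorem~\ref{thm:lower}). All results concern additive rules. They are theoretical, and we report no experiments.

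\section{Preliminaries}
\subsection{Multi-Objective Search}
Let $G=(S,E)$ be a directed graph with $n$ states, $m$ edges, and distinct start and goal states, the goal being reachable from the start. Each of $N$ \emph{rules} $r\in R$ assigns a cost $c_r(e)\ge 0$ to every edge. A \emph{solution} is a simple path $x$ from the start to the goal, viewed as a set of edges. We write $r(x)=\sum_{e\in x}c_r(e)$ and call $(r(x))_{r\in R}$ the \emph{cost vector} of $x$. Removing a cycle from a walk increases no cost, so the restriction to simple paths loses nothing.

\subsection{Rulebooks}
A rulebook $\RB=\langle R,\lesssim\rangle$ equips the rules with a preorder~\cite{censi}. We write $r>r'$ if $r$ has strictly higher priority than $r'$. A \emph{chain} is a set of rules totally ordered by $>$. An \emph{antichain} is a set of rules no two of which are related by $>$, so it may contain rules of equal priority. The \emph{width} $w$ is the largest size of an antichain.

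\begin{definition}
For $\mathbf{u},\mathbf{v}\in\mathbb{R}^R$, we write $\mathbf{u}\lesssim_{\RB}\mathbf{v}$ if every rule $r$ with $u_r>v_r$ has a rule $r'>r$ with $u_{r'}<v_{r'}$. If also $\mathbf{u}\neq\mathbf{v}$, we write $\mathbf{u}<_{\RB}\mathbf{v}$ and say that $\mathbf{u}$ \emph{rule-dominates} $\mathbf{v}$.
\end{definition}

Solutions are compared through their cost vectors. A solution is \emph{optimal} if no solution rule-dominates it. The relation $\lesssim_{\RB}$ is a translation-invariant partial order on vectors that contains the component-wise order (see Lemma~\ref{lem:lists}). In particular, every solution $x$ has an optimal $y$ with $y\lesssim_{\RB}x$.

\section{Problem Formulation}
We use zero-preserving perturbations~\cite{bv,brunsch}. An adversary decides which edges violate which rules, and chance affects only the amounts.

\begin{definition}
A \emph{smoothed instance} with parameter $\phi\ge1$ consists of a graph, a rulebook and a set $C\subseteq R$ of \emph{fixed} rules, which have arbitrary nonnegative integer edge costs. Every other rule $r$ is \emph{noisy} and has an arbitrary \emph{support} $E_r\subseteq E$, outside which its cost is zero. The costs $c_r(e)$ with $r\notin C$ and $e\in E_r$ are independent, and each has its own density $[0,1]\to[0,\phi]$.
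\end{definition}

The input consists of the graph, the rulebook, the supports and the fixed costs in binary. We denote its length by $I\ge\max\{2,m,n,N\}$. As in~\cite{bv}, an algorithm reads the binary digits of the noisy costs one at a time. It does not know the densities. We let $K$ be the number of distinct cost vectors of optimal solutions in the realized instance. Thus $K$ is a random variable.

\begin{example}\label{ex:large}
Take two unrelated chains $a_0>\dots>a_q$ and $b_0>\dots>b_q$ of noisy rules, so that $w=2$. A \emph{diamond} is a pair of parallel two-edge branches, with all costs on their first edges. Connect diamonds numbered $1,\dots,q,0$ in series. In diamond $i$, one branch violates only $a_i$ and the other only $b_i$, by amounts uniform in $[1/2,1]$. Given two solutions, let $i$ be the least index at which they differ. One is worse in $a_i$, the other is worse in $b_i$, and they tie on all higher rules. Hence $K=2^{q+1}$, although $\phi=2$.
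\end{example}

\begin{example}\label{ex:rapex}
Add two separate routes from the start to the goal. One violates only $a_0$ and the other only $b_0$, by amounts uniform in $(0,1/2)$. Every old solution is now dominated, and $K=2$. A heuristic that bounds each rule from below vanishes on the first $q$ diamonds. Partial paths in these diamonds have zero cost in both $a_0$ and $b_0$, so no solution dominates them. Two of them that end in the same state are incomparable. Consequently, the baseline \rapexAlg with $\EPS=\mathbf 0$ prunes and merges none of them, and it expands at least $2^q$ nodes.
\end{example}

The first example shows that the running time must be allowed to depend on $K$. The second shows that the usual pruning does not achieve this goal.

\begin{problem}[Smoothed Output-Polynomial Search]\label{prob}
Given a smoothed instance, return one solution for each optimal cost vector. For every $p\in(0,1)$, the algorithm must, with probability at least $1-p$, give a correct answer within time $\mathrm{poly}(I,K,\phi,1/p)$.
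\end{problem}

A \emph{scenario} is any assignment $c\in\mathbb{R}^D$ of real values, possibly negative, to the $D\le mN$ noisy costs. It is \emph{generic} if its entries lie in $(0,1)$ and, for each noisy rule $r$, distinct subsets of $E_r$ have distinct total cost. The realized scenario is almost surely generic.

Two solutions are \emph{twins} if they meet each support in the same edges and have the same value in each fixed rule. Twins have equal cost vectors in all scenarios, and we identify them. Let $\PF(c)$ be the set of optimal solutions in scenario $c$. If $c$ is generic, then solutions with equal cost vectors are twins, and $K=|\PF(c)|$.

\section{Rulebook Enumeration (\enumAlg)}\label{sec:alg}
In this section $C$ is a chain, possibly empty. The outline of \enumAlg is that of the epsilon-constraint method~\cite{laumanns}: find the lexicographically least solution that is not dominated by those already found, and repeat. Two things stand in the way. A single constraint can involve all $N$ rules, and constrained shortest paths are NP-hard. We replace ties on noisy rules by edge deletions, so that at most $w$ numerical budgets remain. We then round these budgets, check the answer, and add a digit whenever the check fails, in the manner of~\cite{bv}.

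\subsection{Dimensionality Reduction}
By Dilworth's theorem~\cite{dilworth}, $R$ has a partition into chains $\Gamma_1,\dots,\Gamma_w$, which bipartite matching finds in polynomial time. From each chain $\Gamma_k=\{d_1>\dots>d_l\}$ we build a list $L_k$ of all the rules. Let $U_i$ consist of $d_i$ and the rules above it. List the blocks
\[
U_1,\quad U_2\setminus U_1,\quad\dots,\quad U_l\setminus U_{l-1},\quad R\setminus U_l
\]
in this order, each sorted topologically with higher rules first. This is the classical construction that bounds the dimension of a poset by its width~\cite{hiraguchi}. We write $\le_k$ and $<_k$ for lexicographic comparison of cost vectors along $L_k$. Rule-dominance is Pareto dominance with respect to these $w$ orders (Lemma~\ref{lem:lists}).

Solutions are produced in increasing order of $\le_1$. As in~\cite{pulido}, this lets us leave the first order out of the dominance test. For a set $Z$ of solutions, put
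\[
F(Z)=\{x:\text{ for every } z\in Z \text{ there is } k\in\{2,\dots,w\}\text{ with } x<_k z\}.
\]

\subsection{Relaxed Comparisons}
Fix an integer \emph{precision} $t\ge0$. For a noisy rule $r$ and solutions $x,z$, define
\[
r^+(x)=\sum_{e\in x\cap E_r}\bigl(\lfloor 2^tc_r(e)\rfloor+1\bigr),
\qquad
r^z(x)=r^+(x)-|(x\setminus z)\cap E_r|.
\]
Thus $r^+$ rounds all costs up, while $r^z$ rounds up on $z$ and down elsewhere. The latter favors every competitor of $z$, yet it preserves the tie when $x\cap E_r=z\cap E_r$.

Let $\ff(x)$ list the values of the fixed rules in decreasing priority, and let $\ff_j(x)$ be its first $j$ entries. Consider a list $L_k$, a solution $z$ and a rule $r$ that is preceded in $L_k$ by exactly $j$ fixed rules. Let $A_k(z,r)$ be the set of solutions $x$ such that
\[
x\cap E_{r'}\subseteq z\ \text{ for every noisy $r'$ before $r$ in $L_k$},
\qquad
\ff_j(x)\le_{\lex}\ff_j(z).
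\]
Using inclusion instead of equality matters here, since it only forbids edges and never forces a path to visit them. We then set
\[
B_k(z,r)=
\begin{cases}
\{x\in A_k(z,r): r^z(x)<r^z(z)\} & \text{if $r$ is noisy,}\\
\{x\in A_k(z,r): \ff_{j+1}(x)<_{\lex}\ff_{j+1}(z)\} & \text{if $r$ is fixed.}
\end{cases}
\]
This relaxes the statement that $x<_kz$ with the first difference at $r$. Membership does not change when $x$ or $z$ is replaced by a twin.

\begin{definition}
A \emph{corner} of $Z$ consists of a set $J\subseteq\{2,\dots,w\}$ and a pair $(z_k,r_k)\in Z\times R$ for each $k\in J$, such that every $z\in Z$ satisfies $z_k\le_kz$ for some $k\in J$. Its \emph{box} is $\bigcap_{k\in J}B_k(z_k,r_k)$.
\end{definition}

The empty set has one corner, whose box contains all solutions. In general there are at most $(N|Z|+1)^{w-1}$ corners.

\subsection{The Algorithm}
Alg.~\ref{alg:enum} maintains the set $Z$ of solutions found so far and the precision $t$. It extracts a candidate from each box with Alg.~\ref{alg:descend} and selects the least one (Line~\ref{l:pick}). It accepts this candidate only if it lies in $F(Z)$ and no box contains a possible improvement (Line~\ref{l:check}). The orders $\le_k$, and hence $F(Z)$ and the corners, are always evaluated on the true costs.

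\begin{algorithm}[t]
$Z\gets\emptyset$; $t\gets0$\;
\While{\textnormal{true}}{
  $\mathcal T\gets$ the nonempty boxes of $Z$ at precision $t$\;
  \lIf{$\mathcal T=\emptyset$}{\Return $Z$}
  $x\gets$ a $\le_1$-least solution among $\mathsf{descend}(T)$, $T\in\mathcal T$\label{l:pick}\;
  \If{$x\in F(Z)$ \textnormal{and} $T\cap B_1(x,r)=\emptyset$ \textnormal{for all} $T\in\mathcal T$, $r\in R$\label{l:check}}{
    $Z\gets Z\cup\{x\}$\;
  }
  \lElse{$t\gets t+1$}
}
\caption{\enumAlg}\label{alg:enum}
\end{algorithm}

\begin{algorithm}[t]
\For{$r\in R$ \textnormal{in the order of} $L_1$}{
  \eIf{$r$ \textnormal{is noisy}}{
    $x\gets$ a member of $T$ that minimizes $r^+$\;
    $T\gets\{x'\in T: x'\cap E_r\subseteq x\}$\;
  }{
    $x\gets$ a member of $T$ with lexicographically least $\ff$\;
    $T\gets\{x'\in T:\ff_j(x')\le_{\lex}\ff_j(x)\}$, where $r$ is the $j$-th fixed rule\;
  }
}
\Return $x$\;
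\caption{$\mathsf{descend}(T)$}\label{alg:descend}
\end{algorithm}

Boxes and their subsets are never listed. Each is described by
(i)~a set of forbidden edges,
(ii)~at most $w$ budgets on additive integer edge weights in $[0,2^t]$, and
(iii)~lexicographic upper bounds on prefixes of $\ff$.
A \emph{query} returns a member of such a set with least $\ff$, or reports that the set is empty.

To answer a query, delete the forbidden edges and augment each state with the amounts spent on the budgets, each at most $n2^t$. Dijkstra's algorithm on this graph, with lexicographically ordered costs, finds a walk that satisfies (i) and (ii) and has least $\ff$, if there is one. Removing its cycles preserves these properties. Condition~(iii) is closed downward in the lexicographic order, so the set is nonempty exactly when this path satisfies~(iii). A query therefore takes time $(n2^t+1)^w\,\mathrm{poly}(I,t)$. A box uses at most $w-1$ budgets. The remaining one serves for $B_1(x,r)$, or for minimizing $r^+$ by binary search.

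\section{Theoretical Analysis}
We first show that \enumAlg is correct at every precision. The main work is to bound the precision that it reaches. Its subproblems are selected from exponentially many by the random costs themselves, so we cannot treat the costs as fresh noise within a subproblem. Instead we prove one stability property of the whole instance, which makes all subproblems easy at once.

\subsection{Correctness}
\begin{lemma}\label{lem:lists}
For $\mathbf{u},\mathbf{v}\in\mathbb{R}^R$, we have $\mathbf{u}\lesssim_{\RB}\mathbf{v}$ if and only if $\mathbf{u}\le_k\mathbf{v}$ for $k=1,\dots,w$.
\end{lemma}
\begin{proof}
The sets $U_i$ are nested and closed upward. Hence every list places higher rules before lower ones, and the rules that precede $r\in\Gamma_k$ in $L_k$ are exactly those above $r$.

Let $\mathbf{u}<_{\RB}\mathbf{v}$, and let $r$ be the first rule of $L_k$ on which they differ. They agree on all rules above $r$, so $u_r<v_r$. Conversely, suppose that $\mathbf{u}\le_k\mathbf{v}$ for all $k$ and that $u_r>v_r$. Take $k$ with $r\in\Gamma_k$. Some $r'$ before $r$ in $L_k$ has $u_{r'}<v_{r'}$, and $r'>r$. \qed
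\end{proof}

For the rest of this subsection the true scenario $c$ is generic, and comparisons refer to $c$ unless another scenario is named. For a solution $x$, let $c^x$ be the scenario obtained by subtracting $2^{-t}$ from every noisy cost on an edge of $x$ and adding $2^{-t}$ to every other noisy cost. Costs outside the supports stay zero.

\begin{lemma}\label{lem:sandwich}
\textnormal{(a)} If $x<_kz$, then $x\in B_k(z,r)$ for some $r$.
\textnormal{(b)} If $x\in B_k(z,r)$ for some $r$, then $x<_kz$ in scenario $c^x$.
\end{lemma}
\begin{proof}
For a noisy rule $r$, let $\Delta(c')$ be the value of $r(x)-r(z)$ in scenario $c'$. We have
\[
r^z(x)-r^z(z)=\sum_{e\in(x\setminus z)\cap E_r}\lfloor2^tc_r(e)\rfloor-\sum_{e\in(z\setminus x)\cap E_r}\bigl(\lfloor2^tc_r(e)\rfloor+1\bigr).
\]
Comparing term by term gives
\begin{equation}\label{eq:sandwich}
2^t\Delta(c^x)\le r^z(x)-r^z(z)\le2^t\Delta(c).
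\end{equation}

(a) Let $r$ be the first rule of $L_k$ on which $x$ and $z$ differ. By genericity, they meet the support of each earlier noisy rule in the same edges. They also tie on the earlier fixed rules, so $x\in A_k(z,r)$. The remaining condition follows from~\eqref{eq:sandwich} if $r$ is noisy and is immediate if $r$ is fixed.

(b) Work in $c^x$. The noisy costs outside $x$ are positive, so $x$ is no worse than $z$ on each noisy rule before $r$. If $r$ is noisy, then $x$ is strictly better on $r$ by~\eqref{eq:sandwich}. If $r$ is fixed, then the two differ on a fixed rule at or before $r$. In either case the first difference in $L_k$ occurs at or before $r$. If it is at a noisy rule, we have just seen that it favors $x$. If it is at a fixed rule, then it is the first difference between $\ff(x)$ and $\ff(z)$, and it favors $x$ by the definition of $B_k(z,r)$. \qed
\end{proof}

Write $\PF(c)=\{y_1,\dots,y_K\}$ with $y_1<_1\dots<_1y_K$, and let $Z_i=\{y_1,\dots,y_i\}$.

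\begin{lemma}\label{lem:next}
The set $F(Z_K)$ is empty, and for $i<K$ the $\le_1$-least member of $F(Z_i)$ is $y_{i+1}$. Every member of $F(Z_i)$ lies in a box of $Z_i$.
\end{lemma}
\begin{proof}
Let $i<K$ and $z\in Z_i$. Since $z$ does not dominate $y_{i+1}$, Lemma~\ref{lem:lists} gives $k$ with $y_{i+1}<_kz$, and $k\ne1$. Thus $y_{i+1}\in F(Z_i)$.

Now let $i\le K$ and $x\in F(Z_i)$, and take an optimal $y_j\lesssim_{\RB}x$. Then $y_j\le_kx$ for all $k$, so $y_j\notin Z_i$. Hence $i<K$ and $y_{i+1}\le_1y_j\le_1x$.

For the last claim, let $J$ be the set of $k\ge2$ for which some $z\in Z_i$ has $x<_kz$. Let $z_k$ be the $\le_k$-least such $z$, and choose $r_k$ by Lemma~\ref{lem:sandwich}(a). This is a corner because $x\in F(Z_i)$, and its box contains $x$. \qed
\end{proof}

\begin{lemma}\label{lem:correct}
Throughout \enumAlg, $Z=Z_i$ for some $i$. If the algorithm returns, then $i=K$.
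\end{lemma}
\begin{proof}
Suppose that $Z=Z_i$. If all boxes are empty, then $i=K$ by Lemma~\ref{lem:next}. If $x$ passes Line~\ref{l:check}, then $i<K$ and $y_{i+1}\le_1x$. If this inequality were strict, $y_{i+1}$ would lie both in a box and in some $B_1(x,r)$, and the check would have failed. So $x$ is a twin of $y_{i+1}$. \qed
\end{proof}

\subsection{An Isolation Lemma for Solution Sets}
This subsection makes no assumption on the width or on $C$.

\begin{definition}
The \emph{profile} of a scenario $c$ consists of the set $\PF(c)$ and the signs of $r(y)-r(y')$ for all $r\in R$ and $y,y'\in\PF(c)$. Its \emph{size} is $|\PF(c)|$. The scenario is \emph{$\delta$-stable} if all scenarios in $c+[-\delta,\delta]^D$ have the same profile.
\end{definition}

As in the proof of the isolation lemma~\cite{mvv}, we first vary one cost at a time. The optimal set may change exponentially often as this cost varies, but it changes only a few times while it is small.

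\begin{lemma}\label{lem:line}
On any axis-parallel line in $\mathbb{R}^D$, the scenarios with a given profile form an interval. For every integer $\kappa\ge1$, at most $5\kappa^2$ profiles of size at most $\kappa$ occur on the line.
\end{lemma}
\begin{proof}
Let $\tau=c_r(e)$ be the cost that varies. Split the optimal set into the solutions $Y_1(\tau)$ that contain $e$ and the solutions $Y_0(\tau)$ that do not.

If $e\notin x$, then for every $y$ the cost vector of $y$ minus that of $x$ is component-wise nondecreasing in $\tau$. So if $y$ dominates $x$ at $\tau$, it does so at every smaller value. Hence $Y_0(\tau)$ can only gain members as $\tau$ increases. Symmetrically, $Y_1(\tau)$ can only lose members. The sign of every cost difference is also monotone in $\tau$. If two points of the line have the same profile, then all points between them therefore share it.

Now restrict $\tau$ to the values at which the profile has size at most $\kappa$. The sets $Y_0(\tau)$ are nested and have at most $\kappa$ members, so their union $Y_0^*$ has at most $\kappa$ members. The same holds for the union $Y_1^*$ of the sets $Y_1(\tau)$. The profile is determined by two kinds of data. The first is which members of $Y_0^*\cup Y_1^*$ are optimal, and the status of each changes at most once. The second is the sign of $r(y)-r(y')$ for $y\in Y_0^*$ and $y'\in Y_1^*$, and each sign changes at most twice. All other comparisons among these solutions are constant on the line. Thus at most $1+2\kappa+2\kappa^2\le5\kappa^2$ profiles occur. \qed
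\end{proof}

Stability along each axis does not imply stability on a cube, since one solution may have to overtake another in several rules at once. We obtain the cube by shrinking the region of each profile one coordinate at a time.

\begin{theorem}\label{thm:stable}
For every smoothed instance, every integer $\kappa\ge1$ and every $\delta>0$,
\[
\Pr\bigl[\,|\PF(c)|\le\kappa\text{ and $c$ is not $\delta$-stable}\,\bigr]\le10\,\kappa^2D\phi\,\delta.
\]
\end{theorem}
\begin{proof}
For a profile $\pi$ of size at most $\kappa$, let $Q_\pi^0$ be the set of scenarios with profile $\pi$. For $1\le i\le D$ let
\[
Q_\pi^i=\bigl\{c: c+v\in Q_\pi^0\text{ for all }v\in[-\delta,\delta]^i\times\{0\}^{D-i}\bigr\}.
\]
These sets are semilinear, hence measurable, and they decrease with $i$. Each is an intersection of translates of $Q_\pi^0$. By Lemma~\ref{lem:line}, each therefore meets every axis-parallel line in an interval. On the event in the statement, $c\in Q_\pi^0\setminus Q_\pi^D$ for some $\pi$, so $c\in Q_\pi^{i-1}\setminus Q_\pi^i$ for some $\pi$ and $i$.

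Fix $i$ and condition on all coordinates except the $i$-th. This fixes a line. A point of the line lies in $Q_\pi^i$ exactly when the segment of radius $\delta$ around it on the line lies in $Q_\pi^{i-1}$. Since $Q_\pi^{i-1}$ meets the line in an interval, $Q_\pi^{i-1}\setminus Q_\pi^i$ meets it in a set of length at most $2\delta$. This set is empty unless $\pi$ occurs on the line, which is the case for at most $5\kappa^2$ of the profiles. The conditional probability of the union over $\pi$ is thus at most $10\kappa^2\phi\delta$. Summing over $i$ completes the proof. \qed
\end{proof}

\subsection{Running Time}
We return to a chain $C$ and a generic scenario $c$. The next lemma says that rounding does not mislead Alg.~\ref{alg:descend} when its box has a clear winner.

\begin{lemma}\label{lem:descend}
If $y\in T$ and $T\cap B_1(y,r)=\emptyset$ for all $r$, then $\mathsf{descend}(T)$ returns a twin of $y$.
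\end{lemma}
\begin{proof}
We show by induction that the current set at the start of the round for $r$ is $T\cap A_1(y,r)$, which contains $y$. This holds for the first rule. Let $x$ be the solution chosen in the round for $r$.

If $r$ is noisy, then $r^+(x)\le r^+(y)$. Suppose that $x\cap E_r\ne y\cap E_r$. If $x$ has an edge of $E_r$ outside $y$, then $r^y(x)<r^+(x)\le r^y(y)$. Otherwise $x\cap E_r$ is a proper subset of $y\cap E_r$, and $r^y(x)=r^+(x)<r^+(y)=r^y(y)$. Both cases put $x$ in $B_1(y,r)$, which is excluded. So $x\cap E_r=y\cap E_r$.

If $r$ is the $j$-th fixed rule, then $\ff_j(x)\le_{\lex}\ff_j(y)$, and strict inequality is excluded in the same way. For both types of rule, the round adds exactly the condition needed for the induction.

The returned $x\in T$ has $x\cap E_r\subseteq y$ for all noisy $r$ and $\ff(x)\le_{\lex}\ff(y)$. Hence $x\le_1y$. Lemma~\ref{lem:sandwich}(a) excludes $x<_1y$, so $x$ is a twin of $y$. \qed
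\end{proof}

Stability says nothing directly about near-ties between non-optimal paths. The following argument shows that none of them can affect the algorithm.

\begin{lemma}\label{lem:precision}
If $c$ is $2^{-t}$-stable, then no iteration of \enumAlg at precision $t$ increases the precision.
\end{lemma}
\begin{proof}
Let $Z=Z_i$, let $T$ be the box of a corner $(z_k,r_k)_{k\in J}$, and let $x\in T$. By stability, $\PF(c^x)=\PF(c)$. So some $y\in\PF(c)$ satisfies $y\lesssim_{\RB}x$ in scenario $c^x$. By Lemmas~\ref{lem:lists} and~\ref{lem:sandwich}(b),
\[
y\le_kx<_kz_k\quad\text{in scenario $c^x$, for all }k\in J.
\]
Both $y$ and $z_k$ are optimal, so their comparison is part of the profile. Hence $y<_kz_k$ also holds in $c$. By the definition of a corner, $y\in F(Z_i)$.

If $i=K$, this contradicts Lemma~\ref{lem:next}. All boxes are then empty, and the algorithm returns.

Let $i<K$. If $x$ also belonged to some $B_1(y_{i+1},r)$, the same argument would give $y<_1y_{i+1}$ in $c$, again contradicting Lemma~\ref{lem:next}. Therefore
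\begin{equation}\label{eq:clear}
T\cap B_1(y_{i+1},r)=\emptyset\quad\text{for every box $T$ and every rule $r$.}
\end{equation}
By \eqref{eq:clear} and Lemma~\ref{lem:sandwich}(a), no box contains a solution that is $<_1y_{i+1}$. Some box contains $y_{i+1}$, and by Lemma~\ref{lem:descend} its candidate is a twin of $y_{i+1}$. Line~\ref{l:pick} thus selects such a twin. It passes Line~\ref{l:check} by Lemma~\ref{lem:next} and~\eqref{eq:clear}. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a smoothed instance whose rulebook has width $w$ and whose fixed rules form a chain. Almost surely, \enumAlg terminates and returns one solution for each of the $K$ optimal cost vectors. For every $p\in(0,1)$, with probability at least $1-p$ its running time is at most $(IK\phi/p)^{O(w)}$. The constant in the exponent is absolute.
\end{theorem}
\begin{proof}
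For each integer $j\ge0$, apply Theorem~\ref{thm:stable} with $\kappa=2^j$ and $\delta_j=p/(40\cdot8^jmN\phi)$. The failure probabilities sum to at most $\sum_j p\,2^{-j}/4=p/2$. If no failure occurs, take the least $j$ with $K\le2^j$. Then $c$ is $\delta_j$-stable, and $\delta_j\ge p/(320K^3mN\phi)$. By Lemma~\ref{lem:precision}, the precision never exceeds an integer $t^*$ with
\[
2^{t^*}\le640\,K^3mN\phi/p .
\]
There are then at most $K+t^*+1$ iterations. Since $p$ is arbitrary, the algorithm terminates almost surely, and Lemma~\ref{lem:correct} gives correctness.

An iteration examines at most $(NK+1)^{w-1}$ potential corners. Each requires $O(wK)$ comparisons of solutions and $\mathrm{poly}(I,t^*)$ queries, and each query takes time $(n2^{t^*}+1)^w\,\mathrm{poly}(I,t^*)$.

It remains to bound the cost of comparing two solutions on a noisy rule $r$. If they meet $E_r$ in the same edges, they tie. Otherwise we read digits until the sign of the difference is known. A nontrivial signed sum of noisy costs lies in $[-\zeta,\zeta]$ with probability at most $2\zeta\phi$, and at most $N3^m$ such sums are relevant. Take $\zeta=p/(4N3^m\phi)$. With probability at least $1-p/2$, every comparison is decided by $O(m+\log(N\phi/p))$ digits of each cost. Multiplying these bounds proves the theorem. \qed
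\end{proof}

\begin{remark}
Only the query routine uses the fact that solutions are paths. With $C=\emptyset$, Theorem~\ref{thm:main} therefore also holds for spanning trees. A query reduces to $(n2^t+1)^w$ exact-weight problems by encoding its $w$ weights as the digits of one number~\cite{py}, and exact spanning trees can be found in pseudo-polynomial time~\cite{barahona}.
\end{remark}

The planner can also supply the noise itself. This gives an algorithm for the approximate problem of~\cite{msw} on non-random inputs, whose whole output is exactly optimal for one nearby instance. Recall that $x$ \emph{$\EPS$-rule-dominates} $y$ if $(r(x))_r\lesssim_{\RB}((1+\varepsilon_r)\,r(y))_r$.

\begin{corollary}
Let all edge costs be nonnegative integers. Suppose that the rules with $\varepsilon_r=0$ form a chain, and that all other rules have $\varepsilon_r\ge\varepsilon\in(0,1]$ and edge costs at most $M\ge1$. A randomized algorithm almost surely returns one solution for each optimal cost vector of an instance $c'$ with $c_r(e)\le c'_r(e)\le(1+\varepsilon_r)c_r(e)$. In the original instance, every solution is $\EPS$-rule-dominated by a returned one. With probability at least $1-p$ the time is $(IKM/(\varepsilon p))^{O(w)}$, where $K$ is the number of solutions returned.
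\end{corollary}
\begin{proof}
Add independent noise, uniform on $[0,2^{-\lceil\log_2(1/\varepsilon)\rceil})$, to each nonzero cost of each rule with positive tolerance. Dividing these rules by a power of two gives a smoothed instance with $\phi=O(M/\varepsilon)$ and does not affect dominance. Apply Theorem~\ref{thm:main}. Every solution $y$ has a returned $x$ with $x\lesssim_{\RB}y$ under $c'$. Component-wise, the original cost vector of $x$ is at most its perturbed one, and the perturbed cost vector of $y$ is at most $((1+\varepsilon_r)r(y))_r$. Transitivity completes the proof. \qed
\end{proof}

The returned set may be much larger than a smallest $\EPS$-approximate set.

\subsection{Width Two}
Width two is the first case that is hard without noise. Here the dependence on the output can be made linear. We use a theorem of Beier, R\"oglin and V\"ocking~\cite{brv}. Consider any family of subsets of an $m$-element set, one arbitrary objective, and one linear objective whose coefficients are independent with densities at most $\phi$ on $[0,1]$. Then the expected number of Pareto-optimal cost pairs is $O(m^2\phi)$. The bound remains valid if some coefficients are fixed at zero~\cite[Sect.~1.3]{brunsch}.

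\begin{theorem}\label{thm:two}
If $w=2$ and all rules are noisy, then one solution for each optimal cost vector can almost surely be found with an expected number of $\mathbb{E}[K]\cdot\phi\cdot\mathrm{poly}(I)$ operations, where adding or comparing two costs counts as one operation.
\end{theorem}
\begin{proof}
Find $y_1$ by Dijkstra's algorithm. By Lemma~\ref{lem:next}, the $y_i$ decrease in $\le_2$, so $F(Z_i)=\{x:x<_2y_i\}$. For $i<K$, let $r$ be the first rule of $L_2$ on which $y_{i+1}$ and $y_i$ differ. They tie on all rules above $r$, and $r(y_{i+1})<r(y_i)$. If $r$ were in $\Gamma_1$, this would give $y_{i+1}<_1y_i$. So $r\in\Gamma_2$.

For $r\in\Gamma_2$, let $H(z,r)$ be $G$ with the edges of $\bigcup_{r'>r}E_{r'}\setminus z$ deleted. Every solution $x$ in $H(y_i,r)$ with $r(x)<r(y_i)$ satisfies $x<_2y_i$, and by genericity $y_{i+1}$ is such a solution for some $r$. Thus $y_{i+1}$ is the $\le_1$-least of these solutions over all $r\in\Gamma_2$, and there is none when $i=K$.

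Fix $r$ and $H=H(y_i,r)$. Call a path $x$ from the start to a state $s$ in $H$ a \emph{record} if no such path $x'$ has $x'<_1x$ and $r(x')\le r(x)$. The least solution that we seek in $H$ is a record. Bi-objective label setting~\cite{hansen} computes all records, up to equal cost vectors: extract labels in the order $\le_1$, and keep a label only if it improves the best $r$-value at its state. This takes $\mathrm{poly}(I)$ operations per record. We run it once for each distinct pair $(H,r)$ and store the result. Each $y_{i+1}$ then costs $\mathrm{poly}(I)$ further operations by binary search.

Condition on the costs of all rules other than $r$. The rules before $r$ in $L_1$ define, by lexicographic comparison, one deterministic objective. Records with distinct cost vectors give distinct Pareto-optimal pairs for this objective and $r$. By the cited theorem, a subgraph that does not depend on $c_r$ has $O(nm^2\phi)$ records in expectation.

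It remains to show that the collection $\{H(y,r):y\in\PF(c)\}$ does not depend on $c_r$. Put two solutions in the same class if they meet $E_{r'}$ in the same edges for all $r'>r$. The graph $H(y,r)$ depends only on the class of $y$. Solutions in different classes differ on a rule above $r$, so both lists decide their comparison before reaching $r$. Hence the set $X$ of solutions that are not dominated from outside their own class does not depend on $c_r$. Every optimal solution is in $X$. Conversely, if $x\in X$, then an optimal $y\lesssim_{\RB}x$ lies in the class of $x$. So the classes that contain an optimal solution are exactly those that meet $X$, as required.

There are at most $K$ such classes. The expected number of records computed for $r$ is therefore $\mathbb{E}[K]\cdot O(nm^2\phi)$. Summing over $r$ finishes the proof. \qed
\end{proof}

\section{Lower Bounds}
We show that Theorem~\ref{thm:main} covers all the tractable cases. We use the randomized Exponential Time Hypothesis (rETH) in the form given by the sparsification lemma~\cite{ipz}. It asserts that, for some $\sigma>0$, no randomized algorithm with error at most $1/3$ decides 3-SAT in time $O(2^{\sigma q})$, where $q$ is the total number of variables and clauses.

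Part~(b) below is essentially the theorem of B\"okler et al.~\cite{boekler}, and the use of extra routes to keep the output small comes from their work. Part~(a) spreads the digits of the hard instance over many rules, so that noise cannot destroy it.

\begin{theorem}\label{thm:lower}
Fix any rulebook of width $w\ge2$ and any set $C$ of fixed rules. Consider randomized algorithms that, on every smoothed instance with this rulebook and this $C$, return a correct answer within a given time bound with probability at least $2/3$.
\begin{enumerate}
\item[\textnormal{(a)}] Under rETH, the bound cannot be $O((IK\phi)^{\sigma w/10})$.
\item[\textnormal{(b)}] If $C$ is not a chain, the bound cannot be polynomial in $I$, $K$ and $\phi$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an antichain $r_1,r_1',\dots,r_k,r_k'$. For~(a), take $k=\lfloor w/2\rfloor$. For~(b), take $k=1$ and choose both rules in $C$. All other rules have zero cost on every edge, so rule-dominance is Pareto dominance on the antichain.

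The textbook reduction from 3-SAT to Subset Sum~\cite[Sect.~34.5.5]{clrs} produces $2q$ numbers and a target, each with $q$ decimal digits. In every column the digits of the $2q$ numbers sum to at most $6$, so there are no carries. Split the columns into $k$ blocks of at most $\lceil q/k\rceil$ columns, and put $M=10^{\lceil q/k\rceil}$. The numbers and the target become vectors $\mathbf a_1,\dots,\mathbf a_{2q},\mathbf b\in\{0,\dots,M-1\}^k$. The formula is satisfiable exactly when some subset of the $\mathbf a_i$ sums to $\mathbf b$.

Connect $2q$ diamonds in series. In diamond $i$, one branch costs $2a_{ij}$ in $r_j$ and $2(M-a_{ij})$ in $r_j'$, for each $j$. The other costs $0$ in $r_j$ and $2M$ in $r_j'$. Give $r_j$ the \emph{limit} $2b_j$ and give $r_j'$ the limit $4qM-2b_j$. A path through the diamonds meets all $2k$ limits exactly when the vectors whose first branches it takes sum to $\mathbf b$. For each of the $2k$ rules, add a separate two-edge \emph{bypass} from the start to the goal. It costs one more than the limit in that rule and nothing in the others.

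For the noisy rules, add to each nonzero cost an independent uniform number in $[0,2^{-\lceil\log_2 4q\rceil})$. The total noise on any solution is below $1$ in each rule. Before noise, diamond paths have even costs and the nonzero bypass costs are odd, so the noise changes no comparison between these values. Then divide the noisy costs by the least power of two that is at least $4qM+2$. This gives $I=\mathrm{poly}(q)$ and $\phi=O(q^2M)$. The digits of each noisy cost are a known prefix followed by fair coin flips, so they can be generated on demand. In case~(b) there are no noisy costs, and we take $\phi=1$.

If the formula is unsatisfiable, every diamond path exceeds some limit and is dominated by the corresponding bypass. Then $K\le2k$, and a correct answer contains only bypasses. If the formula is satisfiable, some diamond path beats each bypass in that bypass's own rule. A correct answer then contains a diamond path.

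Run the algorithm for its time bound evaluated at $K=2k$. Answer ``unsatisfiable'' exactly if it halts and returns only bypasses. In both cases this is correct with probability at least $2/3$. In~(b) the time is polynomial in $q$. In~(a) we have $w/k\le3$, so the time is $\mathrm{poly}(q)\cdot10^{3\sigma q/10}=O(2^{\sigma q})$, because $10^{3/10}<2$. \qed
\end{proof}

\begin{corollary}
Assume rETH, and let $\mathcal C$ be any family of pairs $(\RB,C)$. Problem~\ref{prob} is solvable on the smoothed instances over $\mathcal C$ if and only if the rulebooks in $\mathcal C$ have bounded width and every $C$ is a chain.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, take $p=1/3$. If some $C$ is not a chain, apply Theorem~\ref{thm:lower}(b), noting that rETH implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If the widths are unbounded, choose a member of $\mathcal C$ with $w\ge2$ for which $\sigma w/10$ exceeds the degree of the polynomial, and apply Theorem~\ref{thm:lower}(a). \qed
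\end{proof}

\section{Conclusions}
For additive rules whose nonzero costs are perturbed outside one chain, the cost of exact search is governed by the width of the rulebook and the size of the answer. At bounded width, arbitrarily many rules can be respected exactly in smoothed output-polynomial time, and under rETH no other family of rulebooks allows this. The proof rests on the fact that a small optimal set is likely to be stable, whatever the number of objectives and however many partial paths are non-dominated.

Several questions remain. Theorem~\ref{thm:main} bounds the total time with high probability, and we do not know whether polynomial delay or a bound in expectation is possible for $w\ge3$. Its exponent is also too large for direct use. Example~\ref{ex:rapex} suggests that tests based on edge deletion could strengthen the pruning in planners such as \rapexAlg, and the width-two algorithm, which needs only bi-objective search, is a natural first candidate for implementation.

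\end{document}
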